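# EXPONENTIAL STABILIZER ANNEALING CANNOT MATCH ADAM TRAJECTORIES UNIFORMLY OVER SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a finite separable dataset, a change in Adam's memory can be offset by retuning an annealed stabilizer, so that the two parameter trajectories differ by a convergent vector (Anonymous, 2027). The retuning rule does not involve the data. We show that its trajectory guarantee cannot be made independent of the data. We study full-batch Adam with exponential loss, zero initialization, sufficiently small fixed steps, and exponential–polynomial annealing at a rate below the margin. For any two distinct configurations and any positive $f(s)=o(s)$, we construct a bounded separable distribution in $\mathbb R^3$ on which the distance between the runs is not $O(f(s))$, even after a change of time. Within this family, only identical recursions are trajectory-equivalent on all such distributions. For any distinct calibrated pair, $n$ suitably weighted examples can produce a limiting offset of at least $\exp(cn^{1/3})$, with dimension, radius and margin bounds fixed. In contrast, the limiting velocity and the relative-risk laws extend to every bounded distribution with positive margin, under a common step threshold. Hence $o(s)$ is the optimal distribution-free estimate for calibrated trajectories.

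## 1 INTRODUCTION

The classifier that Adam selects on separable data depends on how its stabilizer decays. Exponential annealing selects the minimizer of a Burg barrier, both without memory (Wang et al., 2026) and with it (Anonymous, 2027). The latter work also shows that two effective coordinates, a rate $r$ and a shape $\Lambda$, fix every divergent term of the trajectory on a finite dataset. Runs that share them differ by a vector converging to an offset $d_\infty$. Matching a third coordinate $\Gamma$ also makes their risk ratio tend to one.

These coordinates are functions of the hyperparameters alone. This raises a uniformity question: can $d_\infty$ be bounded in terms of the dimension, radius and margin of the data? Does calibration work for a population loss? If it fails, can matching further coordinates repair it?

We answer all three questions negatively, for exponential loss and the schedule family of Anonymous (2027). The examples lie in one fixed box in $\mathbb R^3$. The runs are the discrete Adam iterates, started at zero, with any sufficiently small fixed steps.

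**From a finite offset to almost linear separation.** We build a sequence of examples that become dominant one after another. Passing through them multiplies a displacement of the parameters by an arbitrarily large factor while barely changing the velocity. Any difference between two configurations supplies an initial displacement. Finitely many examples give a stretched-exponential offset, and countably many exceed any prescribed sublinear rate.

**From trajectories to risk.** The risk laws need no finiteness assumption. Two calibrated runs can therefore have the same limiting direction and a risk ratio tending to one, while their parameters separate almost linearly along a sequence of times. For distinct runs with matched $(r,\Lambda,\Gamma)$, the comparison is as follows.

| Observable | Finite data (Anonymous, 2027) | Bounded distributions with positive margin |
|---|---|---|
| Limiting velocity | Equal | Equal |
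| Risk ratio in effective time | Tends to one | Tends to one |
| Parameter difference | Converges | $o(s)$, and no better rate holds |

## 2 RELATED WORK

**Implicit bias and memory.** Soudry et al. (2018) expand gradient descent on finite separable data up to a bounded remainder. Adam has a Euclidean margin bias with a fixed stabilizer (Wang et al., 2022), and an $\ell_\infty$ bias with no stabilizer and decaying steps (Zhang et al., 2024). Gronich and Vardi (2026) obtain initialization-dependent limiting directions in homogeneous networks. In our calibrated examples the loss is convex and the limiting directions agree.

**Annealing and calibration.** Wang et al. (2026) introduce the Burg selector and the dual objective used below. Anonymous (2027) is the closest work. We use its effective coordinates, normalized recurrence and moment-tracking inequality. Both papers treat finite data through a KL divergence to an optimal multiplier. For a general distribution that multiplier can be singular with respect to the data, so we use the dual objective itself as the energy. Cattaneo and Shigida (2025) approximate memory effects on bounded horizons, whereas our horizon is infinite.

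**Failure of contraction.** Gradient flows of convex functions need not contract in non-Euclidean norms (Ohta and Sturm, 2012; Ohta, 2023). Our amplifier exploits a related effect, but must repeat it indefinitely within one exponential loss and transfer it to discrete Adam. Turning a vector almost without loss through many nearby projections is a classical device; see Kopecká and Paszkiewicz (2017). Our piecewise-linear reference paths resemble the sweeping process of Moreau (1977).

## 3 PROBLEM SETUP

A *row* $z\in\mathbb R^d$ is a feature vector multiplied by its label. For a probability measure $\nu$ on rows, the loss is $L(w)=\int e^{-z^\top w}\,d\nu(z)$. Let $\mathcal P(d,\bar z,\gamma)$, with $\gamma>0$, consist of the measures whose support satisfies $\|z\|\le\bar z$ and $z^\top\hat u\ge\gamma$ for some $\|\hat u\|_\infty\le1$. Our lower bounds use measures on
$$\mathcal Z=[1,3]\times[-1,1]^2,$$
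all of which belong to $\mathcal P(3,4,1)$.

Starting from $w_1=m_0=v_0=0$, with $g_t=\nabla L(w_t)$, Adam performs the coordinatewise updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$w_{t+1}=w_t-\eta\,\frac{m_t/C_{1,t}}{\sqrt{v_t/C_{2,t}}+\epsilon_t},\qquad \epsilon_t=\epsilon_0e^{-kS_t}(1+S_t/s_0)^\lambda. \tag{1}$$
Here $S_t=\eta(t-1)$, $\beta_\ell\in[0,1)$ and $\epsilon_0,s_0>0$. A run uses either $C_{\ell,t}=1$ or $C_{\ell,t}=1-\beta_\ell^t$ throughout.

Following Anonymous (2027), put $\rho_\ell=\beta_\ell e^{\ell k\eta}$, $A_\ell=(1-\beta_\ell)/(1-\rho_\ell)$, and
$$\sigma=\frac{A_1}{\sqrt{A_2}},\qquad r=\frac k\sigma,\qquad \Lambda=\lambda(1-k\,\partial_k\log\sigma),\qquad \Gamma=\frac{\epsilon_0}{\sqrt{A_2}(\sigma s_0)^\Lambda}.$$
The effective clock is $s_t=\sigma S_t-\lambda(\partial_k\sigma)\log(1+S_t/s_0)$. For large $s$, let $W(s)$ interpolate the nodes $(s_t,w_t)$ linearly. Let $\mathcal C$ be the whole polygonal curve through $w_1,w_2,\dots$. The Burg selector is
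$$u_r=\arg\min\{B(u):u\in(-1,1)^d,\ z^\top u\ge r\text{ on }\operatorname{supp}\nu\},$$
where $B(u)=\sum_c[-|u^{(c)}|-\log(1-|u^{(c)}|)]$ and superscripts denote coordinates.

A configuration is *admissible* if $0<k<1$ and $\eta$ lies below the thresholds of Lemma 5, for $\mathcal P(3,4,1)$, and of Lemma 7. For each memory pair, these thresholds are uniform over compact sets of schedule parameters. They do not depend on $\nu$. Two configurations are *distinct* if they differ in $\eta$, $\beta_1$, $\beta_2$, the sequence $(\epsilon_t)$, or the factors $(C_{\ell,t})$.

As $\eta\to0$, we have $\sigma,A_2\to1$ and $\partial_k\sigma\to0$. Any two memory pairs can therefore be calibrated to common values $r\in(0,1)$, $\Lambda\in\mathbb R$ and $\Gamma>0$ by admissible configurations, at all sufficiently small steps.

## 4 THEORY

We state the lower bounds first, and then the positive result that makes the population bound sharp.

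### 4.1 LIMITS OF TRAJECTORY CALIBRATION

**Theorem 1 (No distribution-free calibration).** *Let $a,b$ be distinct admissible configurations. Let $f>0$ satisfy $f(s)/s\to0$. There is a purely atomic probability measure on $\mathcal Z$ for which*
$$\limsup_{s\to\infty}\frac{\operatorname{dist}(W_a(s),\mathcal C_b)}{f(s)}=\infty .$$
*In particular, two admissible configurations have a bounded trajectory difference for every probability measure on $\mathcal Z$ if and only if they are not distinct.*

The distance is taken to the entire curve of run $b$, so no change of clock removes it. The theorem covers every distinct pair, so no additional calibration coordinate helps within family (1).

**Theorem 2 (Size of the finite offset).** *Let $a,b$ be distinct admissible configurations with the same $(r,\Lambda)$. There is $c>0$, depending on $a$ and $b$, with the following property. For every sufficiently large $n$, some probability measure on at most $n$ points of $\mathcal Z$ satisfies*
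$$W_a(s)-W_b(s)\to d_\infty,\qquad \|d_\infty\|\ge\exp(cn^{1/3}).$$

The weights in Theorem 2 are very unequal. Uniform boundedness also fails for ordinary samples.

**Corollary 3 (Unweighted samples).** *For distinct admissible $a,b$, there is a probability measure $\nu$ on $\mathcal Z$ with the following property. When both runs are trained on $n$ independent draws from $\nu$, almost surely $\sup_s\|W_a(s)-W_b(s)\|\to\infty$ as $n\to\infty$. The supremum is over any fixed common tail of the clocks.*

### 4.2 VELOCITY AND RISK ON ARBITRARY DISTRIBUTIONS

**Theorem 4 (Distribution-free selection and risk).** *Fix $d,\bar z,\gamma$, a memory pair, and a compact set of parameters $(k,\lambda,\epsilon_0,s_0)$ in $(0,\gamma)\times\mathbb R\times(0,\infty)^2$. There is $\eta_0>0$ such that, for every $\eta<\eta_0$ and every $\nu\in\mathcal P(d,\bar z,\gamma)$,*
$$\frac{w_{t+1}-w_t}{\eta}\to\sigma u_r,\qquad \frac{L(w_t)}{\epsilon_t}\to\frac{\mu(r)}{\sqrt{A_2}},\qquad L(W(s))\sim\mu(r)\,\Gamma e^{-rs}s^\Lambda,$$
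*where $\mu(r)=u_r^\top\nabla B(u_r)/r>0$.*

Comparing exponents, powers and constants extends both relative-risk criteria of Anonymous (2027) to these distributions. In particular, $L(W_a(s))/L(W_b(s))\to1$ exactly when $(r,\Lambda,\Gamma)$ agree. Equal rates also give $W_a(s)-W_b(s)=o(s)$, which Theorem 1 shows is optimal.

### 4.3 THE AMPLIFICATION MECHANISM

**Proof idea.** When one row dominates the loss, Adam moves at an almost constant velocity. When a new row takes over, the displacement between two nearby paths undergoes a relaxed projection. This projection is approximately orthogonal in the Hessian metric of $B$, which changes with the dominant row.

We move the dominant row around a triangle of size $p$. At each corner, many tiny changes of row turn the displacement with little loss. We arrange for the metric to increase in the direction of the displacement, and to decrease only in perpendicular directions. One circuit then multiplies the displacement by $1+\Theta(p)$, but raises the barrier value of the velocity by only $O(p^2)$. Doubling the displacement thus costs $O(p)$ in barrier value and uses $O(p^{-2})$ rows. Summable sizes permit infinitely many doublings.

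The initial difference between two configurations may be much smaller than the error of this piecewise-linear description. We overcome this with reflected and translated copies of the dataset. If the two runs responded alike on every copy, a telescoping sum would show that a large displacement is not amplified either.

## 5 DISCUSSION AND LIMITATIONS

The results concern exponential loss, full gradients, zero initialization and schedule family (1). The hard distribution depends on the two configurations, and we do not claim that it is typical. Theorem 1 gives separation along a sequence of times. We do not know whether the exponent $1/3$ in Theorem 2 is optimal, or whether calibrated runs can separate in two dimensions. The finite-data classification of Anonymous (2027) is consistent with all of our results.

## 6 CONCLUSION

In the regime studied here, effective coordinates predict Adam's velocity and risk on every bounded distribution with positive margin. They control the parameter difference only up to $o(s)$. The stronger conclusion of a finite offset holds on finite data, but the offset has no bound in terms of dimension, radius, margin and hyperparameters alone.

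## A PROOF GUIDE AND CONVENTIONS

Appendix B proves Theorem 4 and the uniform estimates used later. Appendix C creates a small displacement between two configurations. Appendix D builds the amplifier, Appendix E transfers it to Adam, and Appendix F proves the lower bounds.

Let $B^*$ be the convex conjugate of $B$. Its gradient is the coordinatewise map $\phi(q)=q/(1+|q|)$, the inverse of $\nabla B$. The map $\phi$ is 1-Lipschitz, is strongly monotone on bounded sets, and has a Lipschitz derivative. Write
$$H(q)=D\phi(q)^{-1}=\operatorname{Diag}(1+|q|)^2 .$$
In $\mathbb R^3$ the coordinates are numbered $0,1,2$. We call $w^\perp=(w^{(1)},w^{(2)})$ the *transverse* part of $w$.

In Appendices D–F, parameters are chosen in this order: large $R$, large $R'$, small $p_*$, sizes $(p_j)$, large $K$, a height $h$, and large $T_0$. Unsubscripted constants $c,C>0$ may depend on the configurations, the seed of Appendix C, $R$ and $R'$. They do not depend on the later choices.

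## B NORMALIZED DYNAMICS AND UNIFORM BOUNDS

Put $\delta=\sigma\eta$ and $\tau_t=r^{-1}\log(\sqrt{A_2}/\epsilon_t)$. Define a measure, its mass and its first moment by
$$dx_t=e^{r\tau_t-z^\top w_t}d\nu,\qquad M_t=\int dx_t,\qquad q_t=\int z\,dx_t .$$
Set $\hat m_t=-m_t/(\sigma\epsilon_t)$, $\zeta_t=\sqrt{v_t}/\epsilon_t$, and $\iota_t=-(\lambda/\delta)\log(1+\eta/(S_t+s_0))$. Substitution in (1) gives
$$\hat m_{t+1}=\rho_1e^{\delta\iota_t}\hat m_t+(1-\rho_1)q_{t+1},\qquad \zeta_{t+1}^2=\rho_2e^{2\delta\iota_t}\zeta_t^2+(1-\rho_2)q_{t+1}^2,$$
$$w_{t+1}=w_t+\delta y_t,\qquad y_t=\frac{\hat m_t/C_{1,t}}{1+\zeta_t/\sqrt{C_{2,t}}}. \tag{2}$$
Let $e_t=y_t-\phi(q_t)$, $\psi_t(z)=r-z^\top\phi(q_t)$ and $\bar\psi_t(z)=\iota_t-z^\top e_t$. Then $x_{t+1}=e^{\delta(\psi_t+\bar\psi_t)}x_t$. Finally, put
$$F_t=\int\psi_t^2\,dx_t,\qquad \mathcal E_t=\iota_t^2+\|e_t\|^2,\qquad \mathcal D_t=rM_t-B^*(q_t).$$

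**Lemma 5 (Uniform mass and dissipation).** *In the setting of Theorem 4, there are $\eta_0,C$, independent of $\nu$, such that $\eta<\eta_0$ implies $r<\gamma$, $\sup_tM_t\le C$ and $\sum_t\delta(F_t+\mathcal E_t)\le C$. Moreover, $\mathcal D_t$ converges.*

*Proof.* For small $\eta$ we have $\gamma-r\ge c$, $|\iota_t|\le C$ and $\sum_t\delta\iota_t^2\le C$. The numbers $\beta_\ell$, $\rho_1e^{\delta\iota_t}$ and $\sqrt{\rho_2}e^{\delta\iota_t}$ are all at most some $\theta<1$. Fenchel's inequality at $\frac{r+\gamma}{2\gamma}\hat u$ gives $B^*(q_t)\ge\frac{r+\gamma}2M_t-C_1$. Therefore
$$V_t:=C_1-\mathcal D_t\ge c_1M_t,\qquad V_1\le C.$$

Suppose $M_t\le\bar M$ for $t\le N$, where $\bar M$ will be fixed below. Constants $\bar C$ may depend on $\bar M$, but constants $C$ may not. By (2), $\hat m_t,\zeta_t,y_t$ are bounded by $\bar C$ for $t\le N$. For small $\eta$ we then have $\delta|\psi_t+\bar\psi_t|\le1$. Thus $x_{t+1}-x_t=\delta\varkappa(\psi_t+\bar\psi_t)x_t$ for a function $\varkappa(z)\in[1/2,2]$. Cauchy–Schwarz gives
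$$\|q_{t+1}-q_t\|^2\le\bar C\delta^2(F_t+M_t\mathcal E_t). \tag{3}$$
Now use the 1-smoothness of $B^*$ and the inequality $\psi(\psi+\bar\psi)\ge(\psi^2-\bar\psi^2)/2$. After reducing $\eta$,
$$V_t-V_{t+1}\ge\int\psi_t\,d(x_{t+1}-x_t)-\tfrac12\|q_{t+1}-q_t\|^2\ge\tfrac18\delta F_t-C\delta M_t\mathcal E_t . \tag{4}$$
Put $\Sigma=\sum_{t\le N}\delta\|e_t\|^2$. Summing (4) yields $\sum_{t\le N}\delta F_t\le\bar C(1+\Sigma)$.

Let $\mathsf d_t=\|\hat m_t-q_t\|+\|\zeta_t-|q_t|\|$. Each coordinate of $\zeta_{t+1}$ is the Euclidean norm of a two-dimensional vector. The reverse triangle inequality and (2) give
$$\mathsf d_{t+1}\le\theta\,\mathsf d_t+2\|q_{t+1}-q_t\|+\bar C\delta|\iota_t|,\qquad \|e_t\|\le\bar C(\mathsf d_t+\theta^t).$$
Young's convolution inequality and (3) imply $\Sigma\le\bar C\delta+\bar C\delta^2(1+\Sigma)$. Hence $\Sigma\le1$ for small $\eta$.

Since $M_t\le V_t/c_1$, inequality (4) now gives
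$$V_{N+1}\le V_1\exp\Big(C\sum_{t\le N}\delta\mathcal E_t\Big)\le C_2,$$
where $C_2\ge V_1$ is independent of $\bar M$. Fix $\bar M=C_2/c_1$. Induction on $N$ proves the bounds. The positive increments of $V_t\ge0$ are summable, so $V_t$ converges. □

**Proof of Theorem 4.** Lemma 5 gives $F_t\to0$ and $e_t\to0$. Since $\mathcal D_t=B(\phi(q_t))+\int\psi_t\,dx_t$, it follows that $B(\phi(q_t))\to\mathcal D_\infty:=\lim\mathcal D_t$.

Let $\bar u$ be a limit point of $w_t/(\delta t)$. It is also a limit point of the Cesàro means of $\phi(q_t)$, so convexity gives $B(\bar u)\le\mathcal D_\infty$. Suppose $z^\top\bar u<r$ at a support point. Because $\tau_t/(\delta t)\to1$, a neighborhood of that point would make $M_t$ unbounded. Thus $\bar u$ is feasible, and $B(u_r)\le\mathcal D_\infty$.

Both brackets in
$$B(u_r)-\mathcal D_t=[B(u_r)+B^*(q_t)-u_r^\top q_t]+[u_r^\top q_t-rM_t]$$
are nonnegative, so both tend to zero. The first gives $q_t\to\nabla B(u_r)$, and the second gives $M_t\to\mu(r)$. This limit is positive because $u_r\neq0$. The first two assertions follow.

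For large $t$, interpolate $(\tau_t,w_t)$ linearly to obtain $w(\tau)$. Along a segment, $e^{r\tau}L(w(\tau))$ differs from $M_t$ by $O(\sqrt{F_t+\mathcal E_t})$. It therefore tends to $\mu(r)$. The definitions of the clocks give
$$r(s-\tau)=\Lambda\log s+\log\Gamma+o(1) \tag{5}$$
at the nodes, and hence along the segments. This proves the last assertion. □

For an atomic measure and any path $w(\tau)$, the *atom* of a row $z_i$ with weight $\omega_i$ is $x_i(\tau)=\omega_ie^{r\tau-z_i^\top w(\tau)}$. Along the interpolated run, $M(\tau)$ and $q(\tau)$ denote the mass and first moment as above.

**Lemma 6 (Interpolated runs).** *For each admissible configuration there are $\tau_*,C_0$ such that every probability measure on $\mathcal Z$ satisfies, for $\tau\ge\tau_*$,*
$$C_0^{-1}\le M(\tau)\le C_0,\qquad \dot w=\phi(q)+e,\qquad \int_{\tau_*}^\infty\|e\|^2d\tau\le C_0 .$$

*Proof.* Eventually $\tau_{t+1}-\tau_t=\delta(1+\iota_t/r)\in[\delta/2,2\delta]$. The mass is convex on each segment, which gives its upper bound. Estimate (3) holds along the segment, so $\|e(\tau)\|^2\le C(F_t+\mathcal E_t)$ there. This gives the integral bound.

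Since $\|q\|\le4M$, we have $(\log M)'\ge r-16M-4\|e\|$. Whenever $M\le r/32$, this is at least $-C\|e\|^2$. Also, $M(\tau_*)$ is uniformly positive because $w(\tau_*)$ is uniformly bounded. The lower bound follows. □

**Lemma 7 (One-row stability).** *For $\xi\in[3/2,2]$, put $\mu_0=r/(\xi-r)$. With $q=\mu_0e^{-\xi w}$, consider the map of three scalar variables*
$$\hat m^+=\rho_1\hat m+(1-\rho_1)q,\qquad \zeta^+=\sqrt{\rho_2\zeta^2+(1-\rho_2)q^2},\qquad w^+=w+\delta\Big(\frac{\hat m^+}{1+\zeta^+}-\frac r\xi\Big).$$
*For small $\eta$, its Jacobian at the fixed point $(w,\hat m,\zeta)=(0,\mu_0,\mu_0)$ has spectral radius below one. The threshold is uniform in $\xi$ and in $k$ on compact subsets of $(0,1)$.*

*Proof.* At $\eta=0$ the eigenvalues are $1,\beta_1,\beta_2$. The simple eigenvalue $1$ has left eigenvector $(1,0,0)$ and right eigenvector $(1,-\xi\mu_0,-\xi\mu_0)$. It therefore moves to $1-\delta\xi\mu_0/(1+\mu_0)^2+O(\delta^2)$. The other two remain inside the unit disk. □

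## C A TWO-ROW SEED

**Lemma 8 (Distinct configurations leave distinct offsets).** *Let $a,b$ be distinct and admissible. There are $\xi\in[3/2,2]$, $\xi'\in[5/2,3]$ and $\omega\in(0,1/2)$ with the following property. Give weight $1-\omega$ to the base row $z_0=(\xi,0,0)$ and weight $\omega$ to the probe row $z_\pm=(\xi',0,\pm1)$. Then $w_t^\perp\to(0,\pm\alpha_a)$ for run $a$ and $w_t^\perp\to(0,\pm\alpha_b)$ for run $b$, with $\alpha_a\ne\alpha_b$.*

*Proof.* **One-row runs identify the configuration.** Let $w_t(\xi)$ be the scalar iterates on the single row $\xi>0$. They are real-analytic in $\xi$. Suppose they agree for $a$ and $b$ for all $t$ and all $\xi\in[3/2,2]$. They then agree for all $\xi>0$.

Put $c_{\ell,t}=(1-\beta_\ell^t)/C_{\ell,t}$. For fixed $t$, as $\xi\downarrow0$,
$$w_{t+1}-w_t=\frac{\eta c_{1,t}}{\epsilon_t}\,\xi\Big(1-\frac{\sqrt{c_{2,t}}}{\epsilon_t}\,\xi\Big)+O(\xi^3).$$
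Both $\eta c_{1,t}/\epsilon_t$ and $\sqrt{c_{2,t}}/\epsilon_t$ therefore agree. Since $c_{\ell,t}\to1$ exponentially, the ratio of the two stabilizers tends to one exponentially. The coefficients of $n,\log n,1,1/n$ in the expansion of $\log\epsilon_{n+1}$ determine the whole sequence. Hence $\epsilon_t$, $\eta$ and $c_{\ell,t}$ agree.

Let $\upsilon=1-e^{-\xi w_2}$. This is common to both runs and has exact order $\xi^2$. The second update equals
$$\eta\,\frac{c_{1,2}\,\xi\,[1-\upsilon/(1+\beta_1)]}{\epsilon_2+\sqrt{c_{2,2}}\,\xi\,[1-\upsilon/(1+\beta_2)+O(\upsilon^2)]}.$$
Its term of order $\xi^3$ identifies $\beta_1$. Its term of order $\xi^4$ then identifies $\beta_2$. So $C_{\ell,t}$ agree as well, contradicting distinctness. Fix $\xi\in[3/2,2]$ for which the two sequences $(w_t(\xi))_t$ differ.

**A light probe records the sequence.** By reflection it suffices to treat $z_+$. Then $w_t^{(1)}=0$ and $w_t^{(2)}$ increases. Lemma 5 gives $e^{-\xi w_t^{(0)}}\le C\epsilon_t$. Thus $e^{-z_+^\top w_t}\le C\epsilon_t^{\xi'/\xi}$, uniformly in $\omega\le1/2$.

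Unroll the first moment in (1), and put
$$\mathsf k_n=\eta(1-\beta_1)\sum_{t\ge n}\frac{\beta_1^{t-n}}{C_{1,t}\epsilon_t}\in(0,C/\epsilon_n].$$
The limit $\alpha=\lim_tw_t^{(2)}$ is at most $C\omega\sum_n\mathsf k_n\epsilon_n^{\xi'/\xi}<\infty$. Dominated convergence gives
$$\lim_{\omega\downarrow0}\frac\alpha\omega=\sum_{n\ge1}\mathsf k_ne^{-\xi'w_n(\xi)} .$$

This Dirichlet series is analytic for $\xi'>\xi$. Its coefficients are positive, and its exponents increase strictly to infinity. It determines those exponents, as one sees by letting $\xi'\to\infty$ and removing leading terms successively. The series for $a$ and $b$ therefore differ at some $\xi'\in[5/2,3]$. Fix that $\xi'$ and take $\omega$ small. □

## D THE AMPLIFIER

In this appendix and the next, $r_a=r_b=r$, and the seed of Lemma 8 is fixed.

### D.1 AN ORDERED SEQUENCE OF ROWS

Fix a small $p>0$ and let $\bar n=\lceil R'/p\rceil$. A *cycle of size $p$* is the following walk in $\mathbb R^2$, starting at the origin. For $l=1,\dots,4\bar n$ in turn, consider the line at an angle of $45l/\bar n$ degrees.

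- If $l=\bar n$, move from $(0,0)$ to $(p,p)$.
- If $l=2\bar n$, move from $(p,p)$ to $(p,0)$.
- If $l=4\bar n$, move from $(p,0)$ to $(0,0)$.
- Otherwise, move a distance $p^2$ parallel to the line, and then move back.

The first three moves are *long* and the others are *short*. Each move is parallel to its line. The lines of consecutive moves differ by an angle of at most $\varphi:=p/R'$ radians, also from one cycle to the next.

A *block of size $p$* consists of between one and $4/(\mu_0p)$ such cycles, with $\mu_0$ as in Lemma 7. For small $p$, it has $O(p^{-2})$ moves, total length $O(1)$, and total squared length at most $20p/\mu_0$.

Concatenate finitely or infinitely many blocks whose sizes satisfy
$$\sum_jp_j\le p_*,\qquad \inf_jj^2p_j>0. \tag{6}$$
Let $\pi_0=0,\pi_1,\dots$ be the visited points and let $\ell_i=\|\pi_i-\pi_{i-1}\|$. Block $j$ ends at index $i_j$, with $i_0=0$. For $i<l$,
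$$\|\pi_l-\pi_i\|\le4\max_{i<n\le l}\ell_n. \tag{7}$$
Within a block this holds with factor 2. Either a long move intervenes, or both points lie within $p^2$ of the same corner. For points in different blocks, compare each with the origin.

Put $B_0=B(\phi(\mu_0,0,0))$. The function $B(\phi(\mu(1,\pi)))$ is $C^1$ near $(\mu,\pi)=(\mu_0,0)$. Its $\mu$-derivative is positive, and its $\pi$-derivative is $O(\|\pi\|)$. We can therefore solve locally for $\mu$ as a $C^1$ function of the level and of $\pi$, with $\partial_\pi\mu=O(\|\pi\|)$. Define $\mu_i$ and the associated objects by
$$Q_i=\mu_i(1,\pi_i),\qquad U_i=\phi(Q_i),\qquad B(U_i)=B_i:=B_{i-1}+R\ell_i^2,\qquad z_i=\frac{rQ_i}{Q_i^\top U_i}.$$
For $i=0$ this recovers the base row. Always $z_i^\top U_i=r$.

The total increase of $B_i$ is $O(Rp_*)$. For small $p_*$, all the objects are therefore defined, $z_i\in\mathcal Z$, and $z_\pm^\top U_i\ge r+c$. Moreover,
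$$\|z_i-z_{i-1}\|+\|Q_i-Q_{i-1}\|\le C\ell_i .$$

**Lemma 9 (Ordering).** *Take $R$ large and then $p_*$ small. For $i\ne l$, the number $z_i^\top U_l-r$ has the sign of $l-i$ and modulus at least $c|B_l-B_i|$. Also,*
$$R\ell_i^2\le Q_i^\top(U_i-U_{i-1})\le\tfrac32R\ell_i^2 .$$

*Proof.* Since $Q_i=\nabla B(U_i)$, convexity and local smoothness give
$$0\le B_l-B_i-Q_i^\top(U_l-U_i)\le C_3\big(\|\pi_l-\pi_i\|^2+|B_l-B_i|^2\big),$$
where $C_3$ is independent of $R$ and $R'$. By (7), $\|\pi_l-\pi_i\|^2\le16|B_l-B_i|/R$. The right side is thus at most $|B_l-B_i|/2$. Both claims follow. □

### D.2 GROWTH OF A DISPLACEMENT

Consider a path that switches from velocity $U_{i-1}$ to $U_i$ when $r\tau-z_i^\top w$ reaches a prescribed level. Displace it before the switch by $(-\pi_{i-1}^\top D,D)$, where $D\in\mathbb R^2$. This displacement is orthogonal to $z_{i-1}$. It delays the switch by
$$\Delta\tau_i=\frac{\mu_i(\pi_i-\pi_{i-1})^\top D}{Q_i^\top(U_i-U_{i-1})}. \tag{8}$$
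After the switch, the displacement is orthogonal to $z_i$ and has transverse part
$$J_iD=D-\Delta\tau_i\,(U_i-U_{i-1})^\perp .$$
Let $P_j=J_{i_j}\cdots J_{i_{j-1}+1}$ be the matrix of block $j$.

**Lemma 10 (One block doubles a displacement).** *Take $R'$ large and then $p_*$ small. The number of cycles in each block can be chosen so that:*

1. *every product of consecutive matrices $J_i$ within a block has norm at most $C$;*
2. *the first row of $P_j$ has norm at most $Cp_j$;*
3. *$\kappa_j:=(P_j)_{22}$ lies in $[2,3]$.*

*Proof.* Implied constants in this proof are independent of $R'$, once $p_*$ is small in terms of $R'$.

**One move.** Consider a cycle of size $p$, and let $\mu$ be the value of $\mu_i$ at its start. Throughout the cycle, $\mu_i=\mu+O(p^2)$ and $|\mu_i-\mu_{i-1}|=O(p\ell_i)$. With $\mathbf n_i=(\pi_i-\pi_{i-1})/\ell_i$, this gives
$$(Q_i-Q_{i-1})^\perp=\mu_i\ell_i(\mathbf n_i+O(p^2)).$$
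Put $\vartheta_i=\mu_i^2\ell_i^2/[Q_i^\top(U_i-U_{i-1})]$. For large $R$, Lemma 9 gives $\vartheta_i\in[\vartheta_*,1/2]$ with $\vartheta_*>0$.

For a corner $\mathsf c$, let $H_{\mathsf c}=\operatorname{Diag}(1+\mu|\mathsf c|)^2$ and $\|D\|_{\mathsf c}^2=D^\top H_{\mathsf c}D$. Since $D\phi$ is Lipschitz, a short move at $\mathsf c$ satisfies
$$J_iD=D-\vartheta_i(\mathbf n_i^\top D)\big(H_{\mathsf c}^{-1}\mathbf n_i+O(p^2)\big).$$
Consequently
$$\|J_iD\|_{\mathsf c}^2-\|D\|_{\mathsf c}^2=-\vartheta_i'(\mathbf n_i^\top D)^2+O\big(p^2|\mathbf n_i^\top D|\,\|D\|\big),\qquad \vartheta_i'\in[\vartheta_*,1]. \tag{9}$$
For a long move, both formulas hold with $p$ in place of $p^2$. Every move also satisfies
$$|\mathbf n_i^\top J_iD|\le(1-\vartheta_*/2)|\mathbf n_i^\top D|,\qquad \|J_iD-D\|\le|\mathbf n_i^\top D|. \tag{10}$$

**Arbitrary vectors.** Complete the square in (9). A short move expands the corner norm by at most $1+O(p^4)$, and a long move by at most $1+O(p^2)$. Each change of corner norm costs $1+O(p)$. There are $O(1/p)$ cycles, which proves (1).

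By (10) and (1), the component along the current line contracts by $1-\vartheta_*/2$ at each move. When the line turns, it increases by at most $C\varphi$ times the initial norm. A block has at least $1/p$ moves, and its last move is horizontal. This proves (2).

**The vector $(0,1)$.** Start the block from $D=(0,1)$. Let $\varrho$ be the ratio $|\mathbf n_i^\top D|/\|D\|$ just before a move. Initially $\varrho\le\varphi$. By (10), its next value is at most
$$\frac{(1-\vartheta_*/2)\varrho}{1-\varrho}+\varphi .$$
For small $\varphi$, induction gives $\varrho\le4\varphi/\vartheta_*$ throughout. By (9), the $O(1/\varphi)$ moves of a cycle change the logarithm of the corner norm by $O(\varphi+p^2)$ in total.

It remains to count the changes of norm. Passing from $(0,0)$ to $(p,p)$ multiplies the norm by exactly $1+\mu p$. Each of the other two changes reweights only the coordinate parallel to the long move. That coordinate of $D$ is $O(\varphi\|D\|)$. A cycle therefore multiplies $\|D\|$ by
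$$1+\mu p+O(\varphi+p^2)\in[1+\mu_0p/2,\ 1+2\mu_0p],$$
provided $R'$ is large and $p_*$ is small.

Each move changes $D$ by a relative amount $O(\varphi)$, and $D$ stays almost perpendicular to the turning line. So $D$ makes half a revolution per cycle. After an even number of cycles, $D=\|D\|\,((0,1)+O(p))$. Stop at the first even number for which $D^{(2)}\ge2$. This takes at most $4/(\mu_0p)$ cycles and gives $D^{(2)}\le3$. □

## E ACTUAL ITERATES FOLLOW THE AMPLIFIER

### E.1 TIMING AND WEIGHTS

Put
$$G_0=1,\qquad G_j=\kappa_1\cdots\kappa_j,\qquad K_j=KG_j,\qquad \Theta_j=K_jp_j^{-5}.$$
Define a continuous reference path by $\bar w(\tau)=(r\tau/\xi,0,h)$ for $\tau\le T_0$. Block $j$ occupies an interval $[T_{j-1},T_j]$ made of pieces of length $\Theta_j$. On these pieces, $\bar w$ has the successive velocities $U_{i_{j-1}},\dots,U_{i_j}$. If there are finitely many blocks, the last velocity continues forever. Note that
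$$T_j-T_{j-1}\le CK_jp_j^{-7}. \tag{11}$$

*Phase $i$* is the period with velocity $U_i$. The reference atom of $z_i$ is constant during phase $i$. For $i\ge1$, choose the weight $\omega_i$ so that this constant is $(i+1)^{-2}$. Give $z_0$ the weight $1-\omega$, which is also its reference atom during phase 0.

By Lemma 9, each reference atom increases before its phase and decreases afterwards. For $\tau\le T_0$, the reference atoms with $i\ge1$ sum to at most
$$\exp\{-cp_1^4(\Theta_1+T_0-\tau)\}. \tag{12}$$
Taking $\tau=0$ shows that $\Omega=\sum_{i\ge1}\omega_i\to0$ as $T_0\to\infty$. Give the probe $z_\pm$ the weight $\omega-\Omega$. Its reference atom is at most $e^{|h|-c\tau}$ for $\tau\ge0$.

For large $T_0$ this defines a probability measure $\nu(\pm,h,T_0)$ on $\mathcal Z$. For a run $x\in\{a,b\}$ on this measure, define
$$D_j=(w(T_j)-\bar w(T_j))^\perp .$$
Its *entry offset* is $\alpha=\pm\alpha_x-h$.

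### E.2 ENTRY

**Lemma 11 (Only the entry offset matters).** *Fix a run and a sufficiently large $K$. Suppose $|\alpha|\le K$. Then $\|D_0-(0,\alpha)\|\le1$ for all large $T_0$. If two choices of sign and height give the same $\alpha$, then for each fixed $j$ their values of $D_j$ differ by $o(1)$ as $T_0\to\infty$.*

*Proof.* Use the state $\Xi_t=(w_t-\bar w(\tau_t),\hat m_{t-1},\zeta_{t-1})$. In these coordinates, the action of every row except the probe is independent of the sign and of $h$.

Let $\Xi_t^\circ$ be the state of the two-row run of Lemma 8, measured from $(r\tau_t/\xi,0,h)$. By Theorem 4 and Lemma 8, it converges to a point $\Xi^*$. Coordinate 0 of $\Xi^*$ is the fixed point of Lemma 7, up to a translation. Its transverse position is $(0,\alpha)$, and its transverse moments vanish.

During phase 0, let $\Phi_t(\Xi,\mathsf f)$ be the update when the rows other than $z_0$ contribute $\mathsf f$ to $q_t$. We claim that, in a suitable norm,
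$$\|\Phi_t(\Xi,\mathsf f)-\Phi_t(\tilde\Xi,\tilde{\mathsf f})\|\le\|\Xi-\tilde\Xi\|+C\|\mathsf f-\tilde{\mathsf f}\| \tag{13}$$
for large $t$, small $\mathsf f,\tilde{\mathsf f}$, and states in a ball $\mathcal B$ around $\Xi^*$.

The map acts separately on the three coordinates. In coordinate 0, it converges in $C^1$ to a smooth map which at $\mathsf f=0$ is that of Lemma 7. An adapted norm makes it a local contraction. In a transverse coordinate, both moments contract by $\theta$, and the position increment is Lipschitz in the new moments. There the norm $|w|+C(|\hat m|+|\zeta|)$ works. This proves (13). The norm and the radius of $\mathcal B$ are independent of $\alpha$.

On $\mathcal B$, the probe contributes at most $C_{K,h}e^{-ct}$. By (12), for small $p_*$ and large $K$, the rows $z_i$ with $i\ge1$ contribute a term whose size and Lipschitz constant are at most $C\mathsf b_t$, where
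$$\mathsf b_t=\exp\{-K-cp_1^4(T_0-\tau_t)\}\qquad(\tau_t\le T_0).$$
The sum of these $\mathsf b_t$ tends to zero as $K\to\infty$, uniformly in $T_0$.

Fix a small $\varepsilon>0$. Choose a large $t_1$ after which $\|\Xi_t^\circ-\Xi^*\|\le\varepsilon$ and the probe bounds sum to at most $\varepsilon$. As $T_0\to\infty$, our measure converges in total variation to the two-row measure. Hence $\Xi_{t_1}\to\Xi_{t_1}^\circ$.

Let $t_2$ be the first index with $\tau_{t_2}\ge T_0$. Induction with (13) gives
$$\|\Xi_t-\Xi^\circ_t\|\le C\varepsilon+C\sum_{t_1\le n<t_2}\mathsf b_n\qquad(t_1\le t\le t_2),$$
and keeps $\Xi_t$ in $\mathcal B$. This proves the first claim.

For two choices with the same $\alpha$, inequality (13) gives
$$\|\Xi_{t+1}-\tilde\Xi_{t+1}\|\le(1+C\mathsf b_t)\|\Xi_t-\tilde\Xi_t\|+C\,C_{K,h}e^{-ct}.$$
Their distance is thus at most $C\varepsilon$ through index $t_2$.

From $t_2$ until time $T_j$, the number of updates is bounded independently of $T_0$. So are the states and the Lipschitz constants of the updates. The probe contribution over this period tends to zero. The upper limit of the difference in $D_j$ is therefore at most $C_{K,j}\varepsilon$. Let $\varepsilon\downarrow0$. □

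### E.3 PASSAGE THROUGH A BLOCK

Let $N_j=(i_j+2)^2$ and $\varepsilon_j=CG_j^{-1/2}p_j^{-7/2}\log N_j$, with $C$ large. These numbers do not depend on $K$, $h$ or $T_0$. Condition (6) and $G_j\ge2^j$ give $\sum_j\varepsilon_j<\infty$.

**Lemma 12 (Shadowing).** *Take $K$ large and then $T_0$ large. For every $j$, if $\|D_{j-1}\|\le2KG_{j-1}$, then*
$$\|w(\tau)-\bar w(\tau)-(0,P_jD_{j-1})\|\le\sqrt K\,G_j\varepsilon_j\qquad(T_j-\Theta_j/2\le\tau\le T_j).$$

*Proof.* Write $T=T_j-T_{j-1}$ and $N=N_j$.

**1. The displaced path.** Start a path $\tilde w$ at $\bar w(T_{j-1})+(0,D_{j-1})$. Give it the velocities of block $j$, with switches delayed according to (8). By Lemma 10, each delay has modulus at most $CK_jp_j^{-2}\le\Theta_j/4$. The phases therefore keep their order and last at least $\Theta_j/2$. In the last phase, $\tilde w=\bar w+(0,P_jD_{j-1})$.

Let $\tilde x_i$ be the atoms along $\tilde w$. During its phase, each equals its reference value, which is at least $1/N$. It is smaller at other times.

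A row outside $z_{i_{j-1}},\dots,z_{i_j}$ has its largest atom at an endpoint of the block. At that endpoint its reference atom is at most $e^{-cK_j/p_*}$ times its peak. This follows from Lemma 9 on the adjacent piece of the neighboring block. For the probe, the bound $e^{-cK_j/p_*}$ follows from its exponential decay, once $T_0$ is large. The displacement costs a factor of at most $e^{CK_j}$.

Similarly, during phase $l$, a row of the block with $i\ge l+2$ has yet to grow through all of phase $l+1$. It does so at logarithmic rate at least $cp_j^4$.

Call row $i>l$ *distant* during phase $l$ unless $i=l+1\le i_j$. For small $p_*$, we have shown that
$$\sum_{\text{all rows}}\tilde x_i\le3,\qquad \sum_{\text{distant rows}}\tilde x_i\le e^{-5K_j}. \tag{14}$$

**2. Pointwise bounds.** Put $E=w-\tilde w$, so that the actual atoms are $x_i=\tilde x_ie^{-z_i^\top E}$. Initially $E^\perp=0$. Every row has $z^{(0)}\ge1$, and the two masses lie in $[C_0^{-1},C_0]$ and $[1/N,3]$. Hence $\|E(T_{j-1})\|\le C\log N$. Work until $\|E\|$ first reaches $K_j$, if it does.

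During phase $l$ of $\tilde w$,
$$q^\top E=\sum_ix_i\log(\tilde x_i/x_i)\le3,\qquad e^{-z_l^\top E}=x_l/\tilde x_l\le C_0N .$$
Since $Q_l$ is a bounded positive multiple of $z_l$, this gives
$$-Q_l^\top E\le C\log N,\qquad (q-Q_l)^\top E\le C\log N. \tag{15}$$

**3. Integrated gradient error.** Let $E_l^*$ be the supremum of $\|E\|$ up to the end of phase $l$, or up to the stopping time if that is earlier. In the last phase, read $\ell_{l+1}$ as zero below.

Put $\Psi=M+Q_l^\top E$ during phase $l$. Since $M'=rM-q^\top\dot w$,
$$\begin{aligned}\Psi'&=-(q-Q_l)^\top(\dot w-U_l)+\sum_ix_i(r-z_i^\top U_l)\\&\le-c\|q-Q_l\|^2+C\|e\|^2+\sum_{i>l}x_i(r-z_i^\top U_l).\end{aligned}$$
Here we used strong monotonicity of $\phi$. The probe and the rows $i\le l$ contribute nonpositive terms.

By (14), distant rows contribute at most $CTe^{-K_j}$ over the block. This is at most $C$ for large $K$, by (6) and (11). For the next row, $r-z_{l+1}^\top U_l=(\log\tilde x_{l+1})'$ and
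$$x_{l+1}\le C_0\min\{1,\ \tilde x_{l+1}Ne^{C\ell_{l+1}E_l^*}\}.$$
Integrate with respect to $\log\tilde x_{l+1}\le0$. The contribution of this row is at most $C(\log N+\ell_{l+1}E_l^*)$.

At the next switch, $\Psi$ jumps by at most $C\ell_{l+1}E_l^*$. Also, $\Psi$ starts below $C\log N$ and stays above $-C\log N$. The number of phases is at most $\Theta_j$, and hence at most $\sqrt T$. Integrating through phase $l$ gives
$$\int\|q-Q_{l(\tau)}\|^2d\tau\le C\sqrt T\log N+C\sum_{n=i_{j-1}}^l\ell_{n+1}E_n^*, \tag{16}$$
where $l(\tau)$ is the current phase.

**4. Position error.** Put $\mathcal N=(T+E^\top H(Q_l)E)^{1/2}$. We have
$$\dot E=H(Q_l)^{-1}(q-Q_l)+O(\|q-Q_l\|^2)+e .$$
Thus (15) gives
$$\mathcal N'\le\frac{C\log N}{\sqrt T}+C\|q-Q_l\|^2+C\|e\| .$$
At the next switch, $\mathcal N$ jumps by at most $C\ell_{l+1}E_l^*$. Lemma 6 gives $\int\|e\|\le\sqrt{C_0T}$. Together with (16),
$$E_l^*\le C\sqrt T\log N+C\sum_{n=i_{j-1}}^l\ell_{n+1}E_n^* .$$

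For small $p_*$, the term $n=l$ is absorbed on the left. The block has bounded total length, so the discrete Gronwall inequality gives $\|E\|\le C\sqrt T\log N$. By (11), this is at most $\sqrt KG_j\varepsilon_j$. For $K>\sup_j\varepsilon_j^2$ it is less than $K_j$, so the stopping time is never reached. □

## F PROOFS OF THE LOWER BOUNDS

Put $\Delta=\alpha_a-\alpha_b\ne0$. The *readout* of a run is $Y=\lim_jD_j^{(2)}/G_j$. With finitely many blocks, it is the last value of this ratio.

**Lemma 13 (The seed is amplified).** *Suppose $r_a=r_b$, and fix sizes satisfying (6). For arbitrarily large $K$, there is a measure $\nu(\pm,h,T_0)$ on which Lemma 12 applies to both runs in every block, both readouts exist, and $|Y_a-Y_b|\ge|\Delta|/4$.*

*Proof.* Consider a run with entry offset $|\alpha|\le K$, and put $X_j=D_j/G_j$. As long as $\|X_{j-1}\|\le2K$, Lemmas 10 and 12 give
$$|X_j^{(1)}|\le Cp_jK+\sqrt K\varepsilon_j,\qquad |X_j^{(2)}-X_{j-1}^{(2)}|\le C|X_{j-1}^{(1)}|+\sqrt K\varepsilon_j .$$
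Lemma 11 gives $\|X_0-(0,\alpha)\|\le1$. Both $|X_j^{(1)}|$ and $|X_j^{(2)}-\alpha|$ are therefore at most
$$C+Cp_*K+C\sqrt K\sum_n\varepsilon_n\le K/4,$$
for small $p_*$ and large $K$. By induction, $\|X_j\|\le2K$ for all $j$.

The readout thus exists and satisfies $|Y-\alpha|\le K/4$. The convergence $X_j^{(2)}\to Y$ is uniform in large $T_0$. By Lemma 11, a fixed run with equal entry offsets on two of our measures has readouts differing by $o(1)$ as $T_0\to\infty$.

Take $K=(2I+1)|\Delta|$ for a large integer $I\ge2$. For $i=1,\dots,I$ and each sign, use the height $h=\pm\alpha_b-2i\Delta$. The entry offset is then $2i\Delta$ for run $b$ and $(2i\pm1)\Delta$ for run $a$. Denote the readouts by $Y^\pm_{x,i}$. Equal entry offsets give
$$Y^+_{b,i}=Y^-_{b,i}+o(1),\qquad Y^+_{a,i}=Y^-_{a,i+1}+o(1).$$
Hence
$$\sum_{i=1}^I\big[(Y^+_{a,i}-Y^+_{b,i})-(Y^-_{a,i}-Y^-_{b,i})\big]=Y^+_{a,I}-Y^-_{a,1}+o(1).$$
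The right side has modulus at least $2I|\Delta|-K/2-o(1)=(I-\frac12)|\Delta|-o(1)$. For large $T_0$, one of the $2I$ differences $Y^\pm_{a,i}-Y^\pm_{b,i}$ has modulus at least $|\Delta|/4$. □

**Proof of Theorem 1.** First suppose $r_a\ne r_b$, and use the single row $(1,0,1/3)$. Its selector is $u_r=(\phi(\mu),0,\phi(\mu/3))$, where $\mu$ increases strictly with $r$. The slope $(1+\mu)/(3+\mu)$ also increases strictly. By Theorem 4, the runs have different limiting directions, so $\operatorname{dist}(W_a(s),\mathcal C_b)\ge cs$ for large $s$.

Now suppose $r_a=r_b$. Choose $j_1<j_2<\cdots$ such that $f(s)\le2^{-8l}s$ whenever $s\ge2^{j_l-1}$. Set
$$p_j=\frac{p_*}{10}\Big(j^{-2}+\sum_{l\ge1}\frac{2^{-l}}{(1+|j-j_l|)^2}\Big).$$
These sizes satisfy (6). Take the measure of Lemma 13, and allow constants to depend on it. By (11) and $G_j\le2^{j-j_l}G_{j_l}$ for $j\le j_l$,
$$2^{j_l}\le T_{j_l}\le T_0+C2^{7l}G_{j_l}\sum_{n\ge0}2^{-n}(1+n)^{14}\le C2^{7l}G_{j_l}. \tag{17}$$

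For large $j$, coordinate 2 of $w_a(T_j)-w_b(T_j)$ has modulus at least $|\Delta|G_j/5$. Coordinate 0 is $o(G_j)$ by Lemma 12.

Every update of run $b$ has $\|y_t\|\le C$. It also has $y_t^{(0)}\ge c$, because $\hat m_t^{(0)}\ge(1-\rho_1)M_t\ge c$. Hence coordinate 2 is a Lipschitz function of coordinate 0 along $\mathcal C_b$. If a point of $\mathcal C_b$ lies at distance $\varrho$ from $w_a(T_j)$, then
$$|\Delta|G_j/5\le\varrho+C(\varrho+o(G_j)).$$
Therefore $\operatorname{dist}(w_a(T_j),\mathcal C_b)\ge cG_j$ for large $j$.

By (5), $w_a(T_{j_l})=W_a(\hat s_l)$ with $\hat s_l/T_{j_l}\to1$. Then (17) gives $f(\hat s_l)\le C2^{-l}G_{j_l}$. The ratio in the theorem is thus at least $c2^l$ at $\hat s_l$.

Finally, configurations that are not distinct have the same iterates and the same clock. □

**Proof of Theorem 2.** Use $j$ blocks, all of size $p=p_*/j$. The measure has at most $Cj^3$ rows. By Lemma 13, we can choose it so that the values of coordinate 2 for the two runs differ by at least $|\Delta|2^j/4$ at time $T_j$. We show that this gap persists when $K$ is large.

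The last row $z_{i_j}$ has zero transverse part. For $\tau\ge T_j-\Theta_j/2$, the bound on its atom gives
$$(w-\bar w)^{(0)}\ge-\log(C_0N_j)\ge-K_j .$$
On $[T_j-\Theta_j/2,T_j]$, Lemma 12 gives $\|(w-\bar w)^\perp\|\le C_4K_j$, with $C_4$ independent of $p_*$. As long as this norm stays below $(C_4+1)K_j$, Lemma 9 bounds the sum of all other atoms by
$$3e^{CK_j-cp^4(\tau-T_j+\Theta_j)}\le e^{-K_j-cp^4(\tau-T_j+\Theta_j/2)}.$$
Up to a constant, this also bounds $\|q^\perp\|$.

By (2), $\hat m_t^\perp$ is a stable linear filter of $q_t^\perp$, and $\|y_t^\perp\|\le C\|\hat m_t^\perp\|$. The total transverse motion after $T_j$ therefore tends to zero as $K\to\infty$, uniformly over the measures supplied by Lemma 13. Choose $K$ so that this motion is less than $\min\{1,|\Delta|/16\}$. The norm bound then holds forever. Both transverse positions converge, and their limits differ by at least $|\Delta|2^j/8$.

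By Theorem 4, the atom of the last row converges to a positive limit. So $r\tau-z_{i_j}^{(0)}w^{(0)}(\tau)$ converges for each run. Since $(r,\Lambda)$ agree, (5) shows that coordinate 0 of $W_a(s)-W_b(s)$ converges as well. Take $j=\lfloor(n/C)^{1/3}\rfloor$. □

**Proof of Corollary 3.** Take $\nu$ from Theorem 1 with $f(s)=\sqrt s$. It is purely atomic, so its empirical measures converge to it in total variation almost surely. Each fixed iterate depends continuously on the measure, and the clocks do not depend on it. Thus, for every fixed $s$, the empirical trajectory difference converges to the population difference. The latter is unbounded in $s$. □
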